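\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\row}{\mathrm{row}}
\newcommand{\rowtwo}{\mathrm{row2}}
\newcommand{\degr}{\mathrm{degree}}
\newcommand{\mixed}{\mathrm{mixed}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\begin{document}

\title{Worst-case performance of the row constraints for flow admission:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a wireless network whose interference is described by a finite
conflict graph, the row constraints allow each link to test a set of
bandwidth demands by consulting only its neighbors. Ganesan proved that, if
the conflict graph has at least one edge, the worst-case factor by which this
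test overestimates the time required is exactly the induced star number of
the graph. We give a three-sentence proof, which streamlines the earlier
arguments by replacing their separate upper and lower bounds with a single
equivalence. It uses only the definition of a convex hull. The same approach
gives the exact worst-case performance of the mixed condition for every finite
conflict graph with at least one edge. This extends a formula that Ganesan
obtained for graphs in which every neighborhood is a disjoint union of
cliques.
\end{abstract}

\section{Introduction}

Links of a wireless network that lie close together share the medium and must
take turns in using it. Before the network promises a link some bandwidth, it
has to make sure that all its promises can be kept at once. This is the
\emph{admission control} problem. An ad hoc network has no central authority
to solve it, and so one settles for sufficient conditions that each link can
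check locally. Such a condition may reject demands that could have been met.
Its \emph{worst-case performance} is the factor by which it must be relaxed in
order to accept all of them.

\bigskip\noindent The main theorem of Ganesan's paper \cite{Ganesan:2011}
identifies this factor for the row constraints: it is the number of leaves of
a largest induced star in the conflict graph, provided that the graph has an
edge. Our purpose is to prove this theorem as directly as possible.

\bigskip\noindent The model and the earlier proofs are described in
Sections~\ref{sec:model} and~\ref{sec:prior}. Section~\ref{sec:row} contains
the proof of the main theorem (Theorem~\ref{thm:row}), which depends on no
other result. Section~\ref{sec:mixed} carries the argument over to the degree
and mixed conditions, and Section~\ref{sec:chromatic} derives the form of the
theorem that concerns fractional coloring.

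\subsection{Model and problem formulation}
\label{sec:model}

We use the model of \cite{Ganesan:2011}. The \emph{conflict graph} $G_C$ is a
finite simple graph on a nonempty set $L$ of links. Adjacent links may not be
active together, so the active links always form an independent set, possibly
empty. A \emph{schedule} gives each independent set $J$ a time $t(J)\ge 0$,
and its \emph{duration} is $\sum_J t(J)$. A demand vector
$\tau\in\mathbb{R}_{\ge0}^L$ is \emph{feasible within duration $T$} if some
schedule of duration at most $T$ has $\sum_{J\ni\ell}t(J)\ge\tau(\ell)$ for
all $\ell\in L$.

\bigskip\noindent The \emph{independent set polytope} is
$$P_I:=\operatorname{conv}\{\one_J : J \text{ is independent in } G_C\},$$
where $\one_J$ is the characteristic vector of $J$. Its points are the demands
that are feasible within duration $1$. Indeed, the coefficients of a convex
combination form a schedule of duration $1$. Conversely, a schedule of
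duration at most $1$ can be padded with the empty set, and any excess service
to a link $\ell$ can be removed by moving time from sets $J\ni\ell$ to the sets
$J\setminus\{\ell\}$. If an admission test accepts the set $P$ of demands when
$T=1$, its worst-case performance is defined as
$$\inf\{\beta\ge1 : P_I\subseteq\beta P\}.$$

\bigskip\noindent\textbf{Notation.} The set of neighbors of $\ell$ in $G_C$ is
$\Gamma(\ell)$, and $\Gamma[\ell]:=\Gamma(\ell)\cup\{\ell\}$. We write
$d(\ell):=|\Gamma(\ell)|$ and $\Delta(G_C):=\max_\ell d(\ell)$. The largest
size of an independent subset of $\Gamma(\ell)$ is denoted by $\alpha_\ell$.
For $W\subseteq L$ we put $\tau(W):=\sum_{\ell\in W}\tau(\ell)$.

\subsection{Prior work and our contributions}
\label{sec:prior}

The row constraints are due to Hamdaoui and Ramanathan \cite{Hamdaoui:2005}
and to Gupta, Musacchio and Walrand \cite{Gupta:2007}. The degree and mixed
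conditions come from \cite{Hamdaoui:2005}. The performance of the row
constraints was determined by Ganesan \cite{Ganesan:2010},
\cite[Thm.~3]{Ganesan:2011}. The same invariant was found independently, under
the name \emph{interference degree}, by Chaporkar, Kar, Luo and Sarkar
\cite{Chaporkar:2008} in their analysis of maximal scheduling.

\bigskip\noindent The proof in \cite{Ganesan:2011} obtains the lower bound as
a limit along a family of demands, and the upper bound by estimating the
service that the neighbors of a link can receive while that link is silent.
The simplest earlier proof that we know is the graph case of Ganesan's later
theorem on hypergraphs \cite[Thm.~8]{Ganesan:hyper}; see also
\cite[Sec.~2.2]{Ganesan:cumulative}. It too has two parts. The first chooses a
worst-case demand and a schedule for it, bounds the contribution of each time
slot, and sums over the slots. The second exhibits a characteristic vector
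that attains the bound.

\bigskip\noindent Our proof replaces the two parts by one equivalence, with no
schedule, no summation over slots and no separate extremal example. The
underlying principle is not new. Testing a linear inequality on the generators
of a convex hull is standard, and \cite{Ganesan:hyper} notes, as a consequence
of its proof, that the worst case occurs at a characteristic vector. We start
from this fact, which convexity supplies at once. For the row constraints
alone, therefore, what we offer is a streamlining of an argument that was
already short.

\bigskip\noindent The saving is larger for the mixed condition. In
\cite{Ganesan:2011} its performance is bounded from both sides (Thm.~9), is
given exactly when every neighborhood induces a disjoint union of cliques
(Thm.~10), and is found for $K_4-e$ by a separate computation, described there
as lengthy. All three results follow from Theorem~\ref{thm:mixed} below, which
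gives the exact value for every conflict graph with an edge. We have not found
this general formula in the literature. The inequality
$\alpha_\ell\tau(\ell)+\tau(\Gamma(\ell))\le\alpha_\ell$ that appears in its
proof is known in integer programming as a \emph{nodal inequality}; see
\cite{Letchford:2020} and the references there.

\section{Row constraints}
\label{sec:row}

The row constraints ask that the total demand of each link and its neighbors
fit into the available time. For completeness we recall the greedy proof of
their sufficiency \cite{Hamdaoui:2005,Gupta:2007}. It is not needed for
Theorem~\ref{thm:row}.

\begin{Proposition}
\label{prop:sufficient}
A demand vector $\tau$ with $\tau(\Gamma[\ell])\le T$ for all $\ell\in L$ is
feasible within duration $T$.
\end{Proposition}

\noindent\emph{Proof:} Serve the links one at a time, giving each a finite
union of subintervals of $[0,T)$. When $\ell$ is reached, its neighbors occupy
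a total length of at most $\tau(\Gamma(\ell))\le T-\tau(\ell)$, so $\ell$ can
be given length $\tau(\ell)$ from what they leave free. At the end, let $t(J)$
be the time during which the set of active links is exactly $J$. \qed

\subsection{Row constraint polytope and induced star number}

Let
$$P_{\row}:=\{\tau\ge0 : \tau(\Gamma[\ell])\le1 \text{ for all } \ell\in L\},
\qquad
\beta_{\row}:=\inf\{\beta\ge1 : P_I\subseteq\beta P_{\row}\}.$$

\begin{Definition}[\cite{Ganesan:2011}]
The \emph{induced star number} of $G_C$ is
$\sigma(G_C):=\max_{\ell\in L}\alpha_\ell$.
\end{Definition}

\begin{Theorem}
\label{thm:row}
For every conflict graph $G_C$ and every real $\beta\ge1$,
$$P_I\subseteq\beta P_{\row}\quad\Longleftrightarrow\quad\sigma(G_C)\le\beta.$$
In particular, if $G_C$ has at least one edge, so that $\sigma(G_C)\ge1$, then
$\beta_{\row}=\sigma(G_C)$.
\end{Theorem}

\noindent\emph{Proof:} Since $\beta P_{\row}$ is convex, it contains $P_I$ iff
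it contains $\one_J$ for every independent set $J$, that is, iff
$|J\cap\Gamma[\ell]|\le\beta$ for all such $J$ and all $\ell\in L$. As $J$
varies, the sets $J\cap\Gamma[\ell]$ are precisely $\{\ell\}$ and the
independent subsets of $\Gamma(\ell)$. Because $\beta\ge1$, the condition
therefore says that $\alpha_\ell\le\beta$ for all $\ell$. \qed

\bigskip\noindent The assumption of an edge in the last assertion cannot be
dropped, since an edgeless graph has $\beta_{\row}=1$ and $\sigma(G_C)=0$.

\subsection{The strengthened row constraints}

In \cite[Prop.~5]{Ganesan:2011} each link is allowed to disregard a neighbor
of least demand. The resulting test accepts the set
$$P_{\rowtwo}:=\{\tau\ge0 : \tau(\Gamma[\ell]\setminus\{k\})\le1
\text{ for all } \ell\in L,\ k\in\Gamma(\ell)\}.$$
We do not revisit the question of when this test is sufficient. Its scaling
factor $\beta_{\rowtwo}:=\inf\{\beta\ge1 : P_I\subseteq\beta P_{\rowtwo}\}$,
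first determined in \cite{Ganesan:2011}, can be read off in the same way as
$\beta_{\row}$.

\begin{Proposition}
If $G_C$ is connected and not complete, then
$$\beta_{\rowtwo}=\max_{\ell\in L}\,\min\{\alpha_\ell,\,d(\ell)-1\}.$$
\end{Proposition}

\noindent\emph{Proof:} Let $\beta\ge1$. By convexity,
$P_I\subseteq\beta P_{\rowtwo}$ iff all the sets
$J\cap(\Gamma[\ell]\setminus\{k\})$, with $J$ independent and
$k\in\Gamma(\ell)$, have size at most $\beta$. For fixed $\ell$ these sets are
$\{\ell\}$ and the independent \emph{proper} subsets of $\Gamma(\ell)$, and the
largest of the latter has size $\min\{\alpha_\ell,d(\ell)-1\}$. This number is
at least $1$ for some $\ell$, because a connected graph that is not complete
has a vertex with two nonadjacent neighbors. \qed

\bigskip\noindent Thus the factor is $\sigma(G_C)$ if some link has
$d(\ell)>\alpha_\ell=\sigma(G_C)$, and is $\sigma(G_C)-1$ otherwise.

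\section{Degree and mixed conditions}
\label{sec:mixed}

The degree condition replaces the demands of the neighbors of a link by copies
of its own demand. The mixed condition lets each link use whichever of the two
tests is more favorable. For $T=1$ they accept the sets
\begin{align*}
P_{\degr}&:=\{\tau\ge0 : (d(\ell)+1)\tau(\ell)\le1 \text{ for all } \ell\},\\
P_{\mixed}&:=\{\tau\ge0 : \min\{\tau(\Gamma[\ell]),\,(d(\ell)+1)\tau(\ell)\}\le1
\text{ for all } \ell\}.
\end{align*}
Both conditions are sufficient \cite{Hamdaoui:2005}: if the links in the proof
of Proposition~\ref{prop:sufficient} are served in order of nondecreasing
demand, then the neighbors served before $\ell$ occupy a length of at most
$\min\{\tau(\Gamma(\ell)),\,d(\ell)\tau(\ell)\}$.

\bigskip\noindent Let $\beta_{\degr}$ and $\beta_{\mixed}$ be their worst-case
performances. The left-hand sides of the constraints are positively
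homogeneous in $\tau$, and those of the link $\ell$ are at least $1$ at
$\one_{\{\ell\}}$. Hence each factor is the largest value of the corresponding
left-hand side over all $\ell\in L$ and $\tau\in P_I$. In particular
$\beta_{\degr}=\Delta(G_C)+1$, as in \cite[Lemma~7]{Ganesan:2011}, because the
maximum of $\tau(\ell)$ on $P_I$ is $1$.

\bigskip\noindent The set $P_{\mixed}$ need not be convex, so it is no longer
enough to test the vectors $\one_J$. However, the constraint of a link involves
only two numbers, and these vectors determine their joint range.

\begin{Lemma}
\label{lem:triangle}
Let $\ell$ be a link with $d(\ell)\ge1$. The image of $P_I$ under the map
$\tau\mapsto(\tau(\ell),\tau(\Gamma(\ell)))$ is the triangle
$$\{(x,y) : x\ge0,\ y\ge0,\ \alpha_\ell x+y\le\alpha_\ell\}.$$
\end{Lemma}

\noindent\emph{Proof:} The images of the vectors $\one_J$ are the point
$(1,0)$, from the independent sets containing $\ell$, and the points
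$(0,0),(0,1),\ldots,(0,\alpha_\ell)$, from the others. The map is linear, so
the image of $P_I$ is the convex hull of these points. \qed

\begin{Theorem}
\label{thm:mixed}
For every conflict graph $G_C$ with at least one edge,
$$\beta_{\mixed}=\max_{\ell:\,d(\ell)\ge1}\
\frac{\alpha_\ell\,(d(\ell)+1)}{\alpha_\ell+d(\ell)}.$$
\end{Theorem}

\noindent\emph{Proof:} Fix a link $\ell$ with $d:=d(\ell)\ge1$, and put
$a:=\alpha_\ell\ge1$. We must maximize $m:=\min\{x+y,\,(d+1)x\}$ on the
triangle of Lemma~\ref{lem:triangle}. There
$$a\ \ge\ (x+y)+(a-1)x\ \ge\ m+\frac{a-1}{d+1}\,m\ =\ \frac{a+d}{d+1}\,m,$$
with equality throughout at the point $x=a/(a+d)$, $y=dx$ of the triangle. So
the maximum is $a(d+1)/(a+d)$. This is at least $1$, whereas an isolated link
contributes only $\tau(\ell)\le1$. \qed

\begin{Corollary}[{\cite[Thm.~9]{Ganesan:2011}}]
If $G_C$ has at least one edge, then
$$\frac{1+\sigma(G_C)}{2}\ \le\ \beta_{\mixed}\ \le\ \sigma(G_C).$$
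For each value $s\ge1$ of the induced star number, the star $K_{1,s}$ attains
the lower bound, and there are graphs that come arbitrarily close to the upper
bound.
\end{Corollary}

\noindent\emph{Proof:} For $d\ge a\ge1$ the quantity
$$\frac{a(d+1)}{a+d}=a-\frac{a(a-1)}{a+d}$$
is nondecreasing in $d$, equals $(1+a)/2$ at $d=a$, and tends to $a$ as
$d\to\infty$. This gives both bounds. The center of $K_{1,s}$ has $a=d=s$, and
the leaves have $a=1$. Replacing one leaf by a large clique, joined completely
to the center, makes the degree of the center large while keeping $a=s$ there
and $a=1$ elsewhere. \qed

\bigskip\noindent If $\Gamma(\ell)$ induces a disjoint union of cliques, then
$\alpha_\ell$ is the number of these cliques, so Theorem~\ref{thm:mixed}
contains \cite[Thm.~10]{Ganesan:2011}. In $K_4-e$ the pairs
$(\alpha_\ell,d(\ell))$ are $(2,3)$ and $(1,2)$, which gives
$\beta_{\mixed}=8/5$, the value reported in \cite{Ganesan:2011}.

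\section{Fractional chromatic number}
\label{sec:chromatic}

The least duration within which $\tau$ is feasible is the fractional chromatic
number $\chi_f(\tau)$ of $G_C$ with vertex weights $\tau$.
Proposition~\ref{prop:sufficient} says that
$B(\tau):=\max_\ell\tau(\Gamma[\ell])$ is an upper bound for it. In these terms
Theorem~\ref{thm:row} takes the following form.

\begin{Corollary}[\cite{Ganesan:2010}]
If $G_C$ has at least one edge, then
$$\sup_{\tau\ge0,\ \tau\ne0}\frac{B(\tau)}{\chi_f(\tau)}=\sigma(G_C).$$
\end{Corollary}

\noindent\emph{Proof:} Both $B$ and $\chi_f$ are positively homogeneous, and
$P_I=\{\tau\ge0 : \chi_f(\tau)\le1\}$. So for $\beta\ge1$ the supremum is at
most $\beta$ iff $B\le\beta$ on $P_I$, that is, iff
$P_I\subseteq\beta P_{\row}$. The supremum is at least $1$ by
Proposition~\ref{prop:sufficient}, and hence equals
$\beta_{\row}=\sigma(G_C)$. \qed

\section{Concluding remarks}

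Schedules have to be constructed in order to show that an admission test is
safe, but they were not needed to measure how conservative it is. For the
tests considered here it was enough to list the ways in which an independent
set can meet the closed neighborhood of one link. More generally,
Lemma~\ref{lem:triangle} applies to any test in which a link sees the demand
vector only through its own demand and the total demand of its neighbors. The
worst case at a link that has a neighbor is then found by maximizing a function
of two variables over a triangle.

\end{document}
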